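# Selfish Federated Bandit: The Price of Hidden Pulls

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated bandit problem, $N$ agents face $M$ arms for $T$ rounds. Each agent sees only locally biased rewards, and the value of an arm is the average of its local means. All agents want the same arm and none can identify it alone, so cooperation appears to be in everyone's interest. We show that it cannot be sustained when each agent minimizes its own regret and its pulls are hidden.

For every $N\ge2$ there is a two-armed prior, independent of $T$, on which every Nash equilibrium of every communication mechanism gives every agent regret $T/16$. We then determine the best regret when an agent may gain at most $\eta$ by deviating. For fixed $N$ and $\eta$ below a constant multiple of $\sqrt{MT}$, it is $T\min\{1,\sqrt{M/\eta}\}$, up to a factor $O(\sqrt{\log M})$. Within a constant-factor window of $\eta$, it then drops from order $M^{1/4}T^{3/4}$ to order $\sqrt{MT}$. The lower bounds allow a trusted mediator, and the matching protocol `Gossip_Once` needs only pairwise gossip.

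Finally, if neighbors can observe each other's pulls, `Lockstep_Gossip` recovers the cooperative rate $\sqrt{MT/N}$, even though reported rewards can still be forged.

## 1 Introduction

Zhu, Zhu, Liu and Liu [1] introduced the federated bandit to model institutions that learn a common decision from heterogeneous local data. They ask each agent to minimize its own regret, and they obtain logarithmic regret when all agents run the prescribed gossip algorithm. In this paper, we ask what can be achieved if an agent runs an algorithm only when doing so serves that objective.

**Motivations.** A fully decentralized federation has no authority that makes its members explore or report honestly. The need for communication is offered in [1] as a reason why the model motivates cooperation. Whether it does is a basic question, since the known guarantees assume obedient agents. With homogeneous rewards, selfishness can cost at most the speedup, because an agent can always learn alone. With heterogeneous rewards, learning itself is at stake.

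**Examples.** Suppose a new treatment beats the standard one only if it works in every hospital. A hospital that is asked to test it can report a success without testing, wait for the other reports, and run its test only if they are encouraging. Then no hospital wants to go first.

One might hope that a little goodwill solves this. A second example shows that much more is needed. Several drugs come in a full dose and a low dose. Hospital 1 can discover the best drug, but only through a long trial at full dose. Hospital 2 knows whether the full dose is toxic. If it is toxic, everyone should use the low dose, where the choice of drug matters only slightly. In that case the trial is not worth its cost to hospital 1. Hospital 2 would still like the answer, so it prefers to conceal the toxicity. Requiring the trial before toxicity is announced does not help, because hospital 1 can forge it.

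**Overview of technical challenges.** A lower bound must cover every mechanism. A mechanism may compare reports, hide exploration among useful recommendations, and punish an agent by withholding information. We use deviations in which an agent runs its honest program on simulated rewards, sends that program's messages, and pulls other arms. Heterogeneity makes the simulated data as plausible as real data.

For upper bounds, the difficulty is that a deviator may exploit an arbitrary prior. We design protocols in which every deviation is a policy for a single-agent problem, and honest play is nearly optimal for that problem.

**Contributions.**

1. Exact equilibria can have linear regret for any number of agents, under any mechanism (Theorem 1).
2. For fixed $N$, we determine the trade-off between regret and the incentive to deviate, up to $O(\sqrt{\log M})$ (Theorems 2–4). Below the threshold $\eta\asymp\sqrt{MT}$, sharing one batch of non-adaptive samples is essentially optimal.
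3. Observable pulls remove the obstruction, without payments or verification of rewards (Theorem 5).

### 1.1 Related Works

Our results touch three areas.

**Federated and distributed MAB.** The model appears in [1] and, with a server, in [2]. Later work obtains the centralized leading term on random networks [3] and near-optimal adversarial rates [4]. These results assume obedience, and ours do not contradict them.

**Strategic experimentation and incentivized exploration.** Free riding on other agents' exploration is studied in [5, 6], and hidden effort in [7]. Heidhues, Rady and Strack [8] show that observed actions and cheap talk can support efficient experimentation in a homogeneous two-armed model. This is the closest precursor of Theorem 5.

In incentivized exploration [9, 10], some priors prevent an arm from ever being tried. One proves this by examining the first round in which it is tried, an idea we use in Lemma 1. Those agents act once. Ours act for $T$ rounds, and each would gain $\Omega(T)$ from joint exploration.

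**Incentives in collaborative learning.** In non-cooperative computation [11], a player in an AND computation can learn the others' result by always reporting one. Our first example turns this observation into a reason to delay exploration. Undetectable deviations are a standard tool in contract theory [12].

Data fabrication has been studied for homogeneous mean estimation [13], inefficient equilibria for heterogeneous PAC learning [14], and payments for data sharing in federated bandits [15]. Boursier and Perchet [16] prove an impossibility result for heterogeneous players who compete for arms. Our agents have identical preferences and no collisions. They have no cost other than regret.

## 2 Problem Formulation

An *instance* specifies a distribution on $[0,1]$ with mean $\mu_{i,k}$ for each agent $i\in[N]$ and arm $k\in[M]$. In round $t$, agent $i$ pulls an arm $a_i(t)$ and observes a sample from its own distribution for that arm. All samples are independent given the instance. As in [1], the value of arm $k$ is
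$$\mu_k=\frac1N\sum_{i=1}^N\mu_{i,k}.$$
The instance is drawn from a commonly known prior. Agent $i$ wants to minimize
$$R_i=\mathbb E\sum_{t=1}^T\Big(\max_k\mu_k-\mu_{a_i(t)}\Big).$$

We use one published regret bound. On an $M$-armed bandit with 1-sub-Gaussian rewards and gaps $\Delta_k$, MOSS has regret at most $39\sqrt{MT}+\sum_k\Delta_k$ [17, Theorem 9.1]. If all agents pull the same arm, their average reward has variance proxy $1/(4N)$. By rescaling, obedient agents who pool their rewards can achieve regret at most
$$20\sqrt{MT/N}+M. \tag{1}$$

### 2.1 Incentive Guarantee

Before the first round and after each round, the agents may exchange private messages with a *mediator* [18]. The mediator is an arbitrary randomized program to which the designer commits. It sees only messages.

A *strategy* is a randomized program that chooses an agent's pulls and messages from its past rewards and received messages. A *protocol* consists of a mediator and one strategy for each agent. It may depend on the prior and on $T$. Except in Section 6, an agent's pulls are hidden from everyone else.

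**Definition 1** ($\eta$-equilibrium). A protocol is an *$\eta$-equilibrium* if no agent can lower its own regret by more than $\eta$ by changing its strategy. It is an *exact equilibrium* if $\eta=0$.

This is a weak requirement, so lower bounds for it apply widely. They cover prior-free algorithms that are $\eta$-equilibria on every instance. They also cover exact equilibria of mechanisms that pay each agent an amount in $[0,\eta]$.

An exact equilibrium always exists: nobody communicates, and each agent follows its own Bayes-optimal policy. We call this the *silent equilibrium*. Optimal policies exist here and below by backward induction.

If all agents have the same local means, each can run MOSS alone. Every $\eta$-equilibrium then has regret at most $20\sqrt{MT}+M+\eta$.

### 2.2 Communication Graph

Our protocols use the gossip model of [1], with no limit on message length. After each round, one uniformly random edge of a connected graph $G=([N],E)$ is activated, and its endpoints exchange messages. This is a special case of a mediator. To *flood* a record means to pass it on at every such exchange. Set
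$$D=\big\lceil |E|\,(2N+16\ln(NT))\big\rceil .$$

With probability at least $1-T^{-2}$, all records created in round $t$ reach all agents by the end of round $t+D$. To see this, fix a shortest path. A record advances along it with probability $1/|E|$ per round. By the Chernoff bound, it fails to arrive with probability at most $e^{-D/(8|E|)}\le (NT)^{-2}$. A union bound over pairs of agents gives the claim.

We also consider *instant delivery*, where all agents are neighbors and every pair communicates after every round. In that case we take $D=0$, and flooding never fails.

## 3 Linear Regret in Every Exact Equilibrium

Let all rewards be deterministic given the instance. Every arm other than arm 2 pays a known constant $b$ to every agent. Arm 2 pays $x_i\in\{0,1\}$ to agent $i$.

**Lemma 1** (Nobody goes first). Suppose that, for each agent $i$,

- (a) $x_i=0$ implies $\mu_2\le b$;
- (b) $\mathbb E[(b-\mu_2)\mathbf 1\{x_i=1\}]>0$.

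Then in every exact equilibrium, almost surely no agent ever pulls arm 2.

*Proof.* Otherwise, let $t$ be the first round in which some agent $i$ pulls arm 2 with positive probability. Let $H$ be the event that it does so. All rewards before round $t$ equal $b$, so $H$ is independent of the instance.

Consider the following deviation on $H$. In round $t$, agent $i$ pulls arm 1 and tells its honest program that arm 2 paid 1. It then follows the program. If a later pull of arm 2 pays 0, it pulls arm 1 from then on. Compare the honest and deviating runs on the same instance and the same random coins.

If $x_i=1$, the invented reward is correct. The runs differ only in the pull at round $t$, so the deviation gains $b-\mu_2$.

If $x_i=0$, the honest agent pulls arm 2 at least once and the deviator pulls it at most once. By (a), the deviation loses nothing.

The expected gain is therefore at least $\mathbb P(H)\,\mathbb E[(b-\mu_2)\mathbf 1\{x_i=1\}]>0$, a contradiction. ∎

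**Theorem 1** (Linear regret). For all $N,M\ge2$ there is a prior such that, for every $T$, every exact equilibrium has $R_i=T/16$ for every agent $i$.

*Proof.* Take $b=3/4$. With probability $1/4$, let all $x_i$ equal 1. Otherwise, let $x_i=1$ exactly on a uniformly random set of $\lfloor N/2\rfloor$ agents. In the second case $\mu_2=u$, where $u=\lfloor N/2\rfloor/N\in[1/3,1/2]$.

Condition (a) holds. Condition (b) holds because
$$\mathbb E[(b-\mu_2)\mathbf 1\{x_i=1\}]=-\frac1{16}+\frac34\,u\Big(\frac34-u\Big)\ge\frac1{32}.$$
By Lemma 1, arm 2 is never pulled. With probability $1/4$, each agent therefore loses $1/4$ in every round. ∎

**Remark 1.** On this prior, obedient agents with instant delivery have regret at most 1. The failure also occurs with fully independent local means. Let each $x_i$ be 0 independently with probability $1/(2N)$, and take $b=1-1/(8N)$. Then (a) holds, and
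$$\mathbb E[b-\mu_2\mid x_i=1]=\frac{N-1}{2N^2}-\frac1{8N}>0.$$
All $x_i$ equal 1 with probability at least $1/2$, so every exact equilibrium has regret at least $T/(16N)$.

## 4 Regret Lower Bound for Approximate Equilibria

The deviation in Lemma 1 saves a single pull. We now show that regret remains large even if agents ignore gains of order $\sqrt{MT}/N$.

### 4.1 Preliminaries

**Parameters:** Let $T\ge M\ge4$, let $r\in\{1,\dots,N-1\}$, and put $c=10^{-10}$. We do not optimize constants. Assume that
$$0<h:=rN\eta\le c\sqrt{MT},$$
and set
$$m=\lfloor M/2\rfloor,\qquad L=\big\lceil10^{10}\max\{h,m\}\big\rceil,\qquad \kappa=\frac1{40}\sqrt{\frac mL},\qquad \delta=\frac{80h}{T-1}.$$
These satisfy
$$10^{-7}\min\{1,\sqrt{M/h}\}\le\kappa\le2.5\cdot10^{-7},\qquad \delta\le\frac\kappa2,\qquad \delta^2T\le\kappa^2L=\frac m{1600}. \tag{2}$$
The bounds on $\kappa$ follow from $m\ge M/3$ and $10^{10}m\le L\le2\cdot10^{10}\max\{h,m\}$. Since $h,M\le T$, they give $\kappa\ge10^{-7}\sqrt{M/T}$. The other claims then follow from $\delta\le160c\sqrt{M/T}$.

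**Arms:** There are full-dose arms $A_1,\dots,A_m$ and low-dose arms $B_1,\dots,B_m$. If $M$ is odd, we add a low-dose arm $B_0$.

**Prior:** Draw $s$ uniformly from $[m]$. Independently, each agent $j\in J=\{2,\dots,r+1\}$ receives a *flag* $f_j\in\{0,1\}$, with $\mathbb P(f_j=1)=1/(4r)$. The flags are independent. Rewards are given by the following table.

| Agent | Reward of $A_k$ | Reward of $B_k$ |
|---|---|---|
| Agent 1 | Bernoulli$(\frac12+\kappa\mathbf 1\{k=s\})$ | Bernoulli$(\frac12+\delta\mathbf 1\{k=s\})$ |
| $j\in J$ with $f_j=1$ | $0$ | $1$ |
| Any other agent | $1/2$ | $1/2$ |

An agent in $J$ learns its flag from its first reward. Only agent 1 receives evidence about $s$. Let $F=\sum_{j\in J}f_j$, and note that $\mathbb P(F=0)\ge3/4$.

**Scores:** For every arm $a$ we have $N\mu_a=(N+F)/2+g(a)$, where
$$g(A_k)=\kappa\mathbf 1\{k=s\}-F,\qquad g(B_k)=\delta\mathbf 1\{k=s\}.$$
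Call $\mathbb E\sum_tg(a_i(t))$ the *score* of agent $i$. In an $\eta$-equilibrium, no deviation raises an agent's score by more than $N\eta$.

**Equilibrium quantities:** Fix an $\eta$-equilibrium. Let $n$ be the total number of full-dose pulls by agent 1. For $j\in J$, define
$$\beta_j=\mathbb P(n>L\mid f_j=1),\qquad q_j=\frac1{T-1}\sum_{t=2}^T\mathbb P\big(a_j(t)=A_s\mid F=0\big).$$
Write $\bar\beta$ and $\bar q$ for their averages over $J$.

### 4.2 Limits on Exploration and Information Sharing

The analysis has three steps. Agent 1 rarely runs a long trial when a flag is present (Step I). An honest flagged agent therefore cannot learn $s$ (Step II). An unflagged agent cannot be told much more, since a flagged agent could impersonate it (Step III).

#### Step I: Forging the trial

We first give agent 1 a way to find $A_s$ by itself. Bounded regret with known means is a familiar phenomenon [19]. We include the version we need.

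**Lemma 2** (Private search). Agent 1 has a rule for pulling full-dose arms whose expected total number of pulls outside $A_s$, over an infinite run, is at most $8m/\kappa^2$.

*Proof.* Visit $A_1,\dots,A_m$ cyclically. On each visit, start a sum $S$ at zero and add $X-1/2-\kappa/2$ for each reward $X$. Leave the arm when $S\le-1/\kappa$.

On a wrong arm, the drift is $-\kappa/2$ and the stopped sum is at least $-1/\kappa-1$. Optional stopping bounds the expected length of the visit by $4/\kappa^2$.

On $A_s$, the drift is $\kappa/2$, and $e^{-4\kappa S}$ is a supermartingale by Hoeffding's lemma. The visit therefore ends with probability at most $e^{-4}<1/2$. The expected number of cycles started is at most 2, which gives the bound. ∎

**Lemma 3** (Long trials are rare under a flag). $\bar\beta\le1/20$.

*Proof.* The honest score of agent 1 is at most
$$\kappa\,\mathbb E[n]+\delta T-\mathbb E[Fn].$$

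Consider this deviation. Agent 1 draws a private uniform index $\tilde s\in[m]$. It runs its honest program on simulated rewards generated with $\tilde s$ in place of $s$, and sends that program's messages. Its actual pulls are as follows.

- When the program requests a low-dose arm, or makes one of its first $L$ full-dose requests, the agent pulls $B_1$.
- On each later full-dose request, it takes the next step of the search in Lemma 2, using real rewards.

The other agents' rewards do not depend on $s$. Hence the flags and the number of simulated full-dose requests have the same joint law as the flags and $n$ under honest play. The deviator's score is thus at least
$$\kappa\,\mathbb E[(n-L)_+]-\frac{8m}{\kappa}-\mathbb E[F(n-L)_+].$$
Comparing the two scores gives
$$\mathbb E[F\min\{n,L\}]\le N\eta+\delta T+\kappa L+\frac{8m}\kappa .$$
The left side is at least $L\,\mathbb E[F\mathbf 1\{n>L\}]=L\bar\beta/4$. Also, $N\eta+\delta T\le161h$ and $m/L=1600\kappa^2$. By (2) and the definition of $L$,
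$$\bar\beta\le\frac{644h}{L}+51204\,\kappa<\frac1{20}. \qquad∎$$

#### Step II: What an honest flagged agent can learn

**Lemma 4** (Information bound). For every $j\in J$ and every round $t$,
$$\mathbb P\big(a_j(t)=B_s\mid f_j=1\big)\le\frac{11}{20}+\beta_j .$$

*Proof.* We use the change-of-measure argument of [20]. Fix the vector $f$ of flags. The agents and the mediator together form one randomized policy that interacts with agent 1's arms.

Let $P_k$ be the law of the run when $s=k$, modified so that agent 1's full-dose pulls after the first $L$ return fair coins. Let $P_0$ be the law when all of agent 1's rewards are fair coins.

For $0\le x\le1/4$, the relative entropy of Bernoulli$(1/2)$ with respect to Bernoulli$(1/2+x)$ is at most $4x^2$. Each pull contributes to $\mathrm{KL}(P_0\|P_k)$ for at most one index $k$. The chain rule and (2) give
$$\frac1m\sum_{k=1}^m\mathrm{KL}(P_0\|P_k)\le\frac{4(\kappa^2L+\delta^2T)}m\le\frac1{200}.$$
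By Pinsker's and Jensen's inequalities,
$$\frac1m\sum_{k=1}^mP_k\big(a_j(t)=B_k\big)\le\frac1m+\frac1{20}\le\frac{11}{20}.$$

The real and modified runs can be coupled to agree on $\{n\le L\}$. Therefore
$$\mathbb P(a_j(t)=B_s\mid f)\le\frac{11}{20}+\mathbb P(n>L\mid f).$$
Averaging over $f$ conditional on $f_j=1$ proves the lemma. ∎

#### Step III: Concealing the flag

**Lemma 5** (Impersonation). For every $j\in J$, we have $\frac34q_j\le\frac35+\beta_j$.

*Proof.* Let agent $j$ play honestly until it sees its first reward. If $f_j=0$, it stays honest. If $f_j=1$, it feeds its honest program the reward $1/2$ in every round, including the first, and sends that program's messages. From round 2 on, it pulls $B_k$ whenever the program requests $A_k$ or $B_k$.

Condition on $f_j=1$. The joint law of $s$, the other flags and the program's requests is then the honest law conditional on $f_j=0$. Since $\mathbb P(F=0\mid f_j=0)\ge3/4$, the deviator's conditional score over rounds $2,\dots,T$ is at least
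$$\delta(T-1)\cdot\tfrac34q_j .$$

When $f_j=1$, every full-dose arm has a negative value of $g$. By Lemma 4, the honest conditional score over these rounds is at most $\delta(T-1)(11/20+\beta_j)$. The equilibrium condition gives
$$\frac{\delta(T-1)}{4r}\Big(\frac34q_j-\frac{11}{20}-\beta_j\Big)\le N\eta .$$
The prefactor equals $20N\eta$, and the claim follows. ∎

### 4.3 Regret Lower Bound

**Theorem 2** (Lower bound for every mechanism). Let $T\ge M\ge4$, $1\le r\le N-1$ and $0<\eta\le c\sqrt{MT}/(rN)$. There is a prior, independent across agents, and a set $J$ of $r$ agents such that every $\eta$-equilibrium satisfies
$$\frac1r\sum_{j\in J}R_j\ \ge\ \frac{cT}{N}\min\left\{1,\sqrt{\frac{M}{rN\eta}}\right\}.$$

*Proof.* Use the prior of Section 4.1. Lemmas 3 and 5 give $\bar q\le13/15$. On $\{F=0\}$, the best arm is $A_s$, and every other arm has gap at least $(\kappa-\delta)/N\ge\kappa/(2N)$. Hence
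$$\frac1r\sum_{j\in J}R_j\ge\frac34\,(T-1)\cdot\frac2{15}\cdot\frac\kappa{2N}\ge\frac{\kappa T}{40N}.$$
Now apply (2). ∎

**Remark 2.** Take $r=1$ and $\eta=c\sqrt{MT}/N$. On the resulting prior, every protocol either gives some agent regret at least $cM^{1/4}T^{3/4}/N$, or lets some agent gain more than $c\sqrt{MT}/N$ by deviating. For fixed $N$, any protocol with regret $O(\sqrt{MT})$ therefore lets an agent remove a constant fraction of its own regret. Taking $r=N-1$ shows that the loss also affects the average agent.

## 5 `Gossip_Once`: A Matching Protocol

### 5.1 Algorithm

The flagged agent in Section 4 profits because its report influences what another agent explores. Our protocol removes this influence.

Fix an integer $n_0\ge1$. Let $Y_i$ be agent $i$'s vector of sample means from $n_0$ pulls of each arm. In the *solo problem* of agent $i$, it receives $Y_{-i}=(Y_j)_{j\ne i}$ for free and then plays $T$ rounds alone. Let $\pi_i$ be a Bayes-optimal policy for this problem, and let $V_i$ be its regret.

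**Algorithm 1:** `Gossip_Once`, for agent $i$

1. Pull each arm $n_0$ times and compute $Y_i$.
2. Flood all vectors $Y_j$ until the end of round $Mn_0+D$, pulling arm 1 while waiting.
3. Stop communicating. If $Y_{-i}$ has arrived, run $\pi_i$ from its first step on fresh rewards. Otherwise, keep pulling arm 1.

### 5.2 Regret Upper Bound for `Gossip_Once`

**Theorem 3** (Upper bound). Let $\eta\ge2(M+D+1)$ and $n_0=\lfloor(\eta-D-1)/M\rfloor$. For every prior and every connected graph, `Gossip_Once` is an $\eta$-equilibrium, and every agent satisfies
$$R_i\le2\eta+T\sqrt{\frac{M\ln M}{N\eta}} .$$

*Proof.* The first two stages cost at most $Mn_0+D$. Flooding failures add at most 1 in expectation. Regret is nonnegative in each round, so running a prefix of $\pi_i$ costs at most $V_i$. Thus
$$R_i\le V_i+Mn_0+D+1\le V_i+\eta. \tag{3}$$

Suppose agent $i$ deviates. The messages it receives are determined by $Y_{-i}$, the gossip schedule and its own messages. Its behavior does not affect $Y_{-i}$. Given $Y_{-i}$, it can simulate the entire exchange by itself. Every deviation is therefore a randomized policy for the solo problem, and has regret at least $V_i$. Together with (3), this proves the equilibrium property.

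To bound $V_i$, consider the solo policy that pulls each arm $n_0$ times. It averages its sample means with $Y_{-i}$ to form estimates $\hat\mu_k$, and commits to a maximizer $\hat k$. Given the instance, each $\hat\mu_k-\mu_k$ is centered and has variance proxy $1/(4Nn_0)$. If $k^*$ is a best arm, the sub-Gaussian maximal inequality gives
$$\mathbb E[\mu_{k^*}-\mu_{\hat k}]\le\mathbb E[\mu_{k^*}-\hat\mu_{k^*}]+\mathbb E\max_k(\hat\mu_k-\mu_k)\le\sqrt{\frac{\ln M}{2Nn_0}} .$$
Hence $V_i\le Mn_0+T\sqrt{\ln M/(2Nn_0)}$. Since $\eta/(2M)\le n_0\le\eta/M$, the theorem follows from (3). ∎

### 5.3 The Optimal Trade-off

Define
$$\mathcal R(\eta)=\sup_{\text{priors}}\ \inf_{\eta\text{-equilibria}}\ \max_iR_i ,$$
where the infimum ranges over all mediators and strategies.

**Theorem 4** (The price of hidden pulls). Let $N\ge2$, $T\ge M\ge4$ and $c_N=cN^{-3/2}$.

(i) If $0\le\eta\le c\sqrt{MT}/N$, then
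$$c_N\,T\min\Big\{1,\sqrt{M/\eta}\Big\}\le\mathcal R(\eta)\le3T\min\Big\{1,\sqrt{M\ln M/\eta}\Big\},$$
where both minima equal 1 at $\eta=0$.

(ii) If $\eta\ge21\sqrt{MT}$, then $c_N\sqrt{MT}\le\mathcal R(\eta)\le21\sqrt{MT}$.

*Proof.* The lower bound in (i) is Theorem 2 with $r=1$. It extends to $\eta=0$ because $\mathcal R$ is nonincreasing.

The silent equilibrium gives $\mathcal R(\eta)\le T$, which suffices when $\eta<2(M+1)$ or $\eta\le M\ln M$. Otherwise, apply Theorem 3 with instant delivery, and use $\eta\le\sqrt{MT}\le T\sqrt{M/\eta}$.

For (ii), the obedient protocol behind (1) has regret at most $21\sqrt{MT}$. No agent can gain more than its entire regret, so this protocol is an $\eta$-equilibrium.

For the lower bound in (ii), give all agents Bernoulli rewards. Let one uniformly random arm have mean $1/2+x$ and all others mean $1/2$, where $x=\sqrt{M/(800NT)}$. There are $NT$ pulls in total. The average relative entropy in the argument of Lemma 4 is then at most $4x^2NT/M=1/200$. Each pull is optimal with probability at most $11/20$, so $R_i\ge9xT/20\ge c_N\sqrt{MT}$. ∎

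**Remark 3.** For fixed $N$ and $M$, put $\eta=T^\alpha$. The optimal regret is $\Theta(T^{1-\alpha/2})$ for $0\le\alpha<1/2$, and $\Theta(\sqrt T)$ for $\alpha>1/2$. The exponent jumps from $3/4$ to $1/2$. The cooperative rate returns only when agents ignore gains comparable to the whole cooperative regret.

## 6 `Lockstep_Gossip`: Observable Pulls

We now assume that each agent sees its neighbors' pulls in every round, before messages are exchanged. Rewards stay private, and messages can still be false. The algorithm of [1] keeps sample counts consistent for statistical reasons. Here, a strict and verifiable form of consistency supplies the incentives.

### 6.1 Algorithm

A *lockstep policy* chooses one arm per round and observes all $N$ local rewards for that arm. Let $\pi^*$ be a deterministic Bayes-optimal lockstep policy for horizon $T$, and let $R^*$ be its regret. By (1), $R^*\le20\sqrt{MT/N}+M$. We handle communication delays with the queueing method of [21].

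**Algorithm 2:** `Lockstep_Gossip`, for each agent in round $t$

Each agent keeps a copy of $\pi^*$ and one first-in, first-out queue per arm. It retains the first valid reward record it receives for each agent and round. Once an agent *freezes*, it pulls arm 1 and sends nothing for all remaining time.

1. If $t>D+1$, append the vector of $N$ rewards from round $t-D-1$ to the queue of the arm pulled in that round. Freeze if a record is missing.
2. While the queue of the arm requested by $\pi^*$ is nonempty, remove its first vector and feed it to $\pi^*$.
3. Pull the arm now requested by $\pi^*$.
4. Freeze if a neighbor pulled a different arm. Otherwise, flood all reward records.

### 6.2 Guarantee against Deviations

**Lemma 6** (Every deviation is a lockstep policy). If all other agents follow Algorithm 2, then every strategy of agent $j$ has regret at least $R^*$.

*Proof.* Consider a modified run in which an honest agent receives reward 0 whenever its pull differs from $a_j(t)$. A randomized lockstep policy can simulate this run by pulling $a_j(t)$, since it needs rewards for that arm only. It therefore suffices to show that $j$ has the same history in the real and modified runs. We couple the runs using the same reward tables, coins and schedule.

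Among the agents whose pulls agree with $j$'s in all rounds $1,\dots,t$, let $C_t$ be the connected component containing $j$. Put $C_0=[N]$. Any agent outside $C_t$ that has a neighbor in $C_t$ has disagreed with that neighbor in some round. It is honest, so it is frozen before the exchange in round $t$.

We show by induction that $C_t$ and the histories of its members through round $t$ agree in the two runs. This is clear for $t=0$. Suppose it holds for $t$.

In round $t+1$, the members of $C_t$ make the same pulls in both runs, and their outside neighbors pull arm 1. Hence $C_{t+1}\subseteq C_t$ is the same in both runs. Its members pull $a_j(t+1)$, so their rewards are unmodified. They also observe the same pulls by their neighbors. Each of those neighbors is either in $C_{t+1}$ or frozen, so they receive the same messages. This completes the induction, and $j\in C_t$ for every $t$. ∎

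### 6.3 Regret Upper Bound for `Lockstep_Gossip`

**Theorem 5** (Observable pulls restore cooperation). Suppose neighbors observe each other's pulls. For every prior and every connected graph, `Lockstep_Gossip` is an $(MD+1)$-equilibrium with
$$R_i\le20\sqrt{MT/N}+M+MD+1 .$$
With instant delivery, it is an exact equilibrium with $R_i\le20\sqrt{MT/N}+M$.

*Proof.* First consider the ideal run in which every record arrives on time. All agents make the same pulls, and nobody freezes.

Generate in advance an independent sequence of reward vectors for each arm, to be used in order of pulls. The queues preserve this order. The requests of the simulated $\pi^*$ are therefore a prefix of its $T$-round run on these sequences.

At the last pull of arm $k$, its queue is empty. Every earlier pull of $k$ has been fed to $\pi^*$, except possibly those in the preceding $D$ rounds. The current pull corresponds to a pending request. Thus arm $k$ is pulled at most $D$ more times than $\pi^*$ requests it, and the ideal regret is at most $R^*+MD$.

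The real run differs from the ideal run with probability at most $T\cdot T^{-2}$. Hence $R_i\le R^*+MD+1$. With instant delivery, $R_i=R^*$. Lemma 6 gives both equilibrium claims, and (1) gives both regret bounds. ∎

**Remark 4.** Fix the graph and $M\ge4$, so that $MD+1=\Theta(\log T)$. With this value of $\eta$, observable pulls give regret $O(\sqrt T)$. Hidden pulls force regret $\Omega(T/\sqrt{\log T})$ on some prior, by Theorem 2.

## 7 Conclusion

A common objective and mutual dependence do not suffice to sustain learning in the federated bandit. With hidden pulls, every exact equilibrium can have linear regret. Below the threshold $\eta\asymp\sqrt{MT}$, no mechanism substantially improves on a single exchange of samples in the worst case. With observable pulls, the cooperative rate and its linear speedup return.

The results have several limits. Theorem 4 is tight in $T$ and $\eta$, and in $M$ up to $\sqrt{\log M}$, but our bounds for $\eta>0$ do not match in $N$. The prior in Theorem 2 correlates different arms, and the trade-off may be milder when arms are independent. Both protocols use Bayes-optimal policies, which we do not claim to compute efficiently. Finally, freezing supports a Nash equilibrium but need not be a credible threat, so a sequentially rational version of Theorem 5 remains open.
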